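\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Dynamic PET under Flow Conditions: Uniqueness and Convergence Rates for All Parameters from a Single Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transport-reaction-diffusion model of perfusion proposed by Reips, Burger and Engbers. It contains fifteen unknown functions of space, and only the sum of its three concentrations is observed. We prove that one experiment with a generic arterial initial distribution determines all fifteen functions, with a local H\"older stability estimate. The true parameter is assumed to be piecewise smooth, with distinct Lipschitz diffusion coefficients and with exchange in some subregion. Competing parameters may be rough and degenerate.

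It follows that the minimizers of the regularized Poisson likelihood converge to the true parameter. For the x-ray transform they do so locally at an algebraic rate, without a source condition.
\end{abstract}

\section{Introduction}

Dynamic Positron Emission Tomography (PET) follows a radioactive tracer over time in order to measure physiological quantities such as perfusion. The usual kinetic models attach a system of ODEs to each region and ignore the flow between neighbouring regions. Reips, Burger and Engbers \cite{RBE} replaced them by three coupled parabolic equations for arteries, tissue and veins. The parameter $p$ of this model consists of three diffusion coefficients, three velocity fields and three exchange rates, all depending on position. Let $u=G(p)$ be the total activity and $K$ the scanner operator. From data $f$ the parameter is estimated by
\begin{equation}\label{estimator}
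\hat p\in\arg\min_p\int_0^T\!\!\int_\Sigma \big(KG(p)-f\log KG(p)\big)\,dy\,dt+\alpha\mathcal R(p).
\end{equation}
The main theorem of \cite{RBE} (Theorem 3.3 in the arXiv version) gives the existence of $\hat p$. Whether $\hat p$ approaches the true parameter $p^\dagger$ depends on the identifiability of $p^\dagger$, which is posed there as an open problem. The difficulty is that the individual concentrations are never observed at positive times. For a first discussion, and for the general convergence theory, \cite{RBE} refers to the thesis of Reips, which we have not been able to consult.

Identifiability has since been proved for several ODE compartment models (cf.\ \cite{DGV,HMS1,HMS2}). For perfusion models with flow it has been explored in one-dimensional systems with one or two compartments \cite{Shalom}, and numerical reconstructions are given in \cite{Ext}. The identification of finitely many constants from a total density is treated in \cite{CBB}. Among results on parabolic systems the closest is that of Benabdallah, Cristofol, Gaitan and Yamamoto \cite{BCGY}. They obtain Lipschitz stability for lower order coefficients of a $2\times2$ system from local observations of one component, but they need known diffusion and a snapshot of both components at an intermediate time. Ren, Yu and Li \cite{RYL} recover a symmetric potential in one dimension from boundary values of both components. Sun \cite{Sun} recovers the coefficients of a fluorescence model from a boundary input which encodes infinitely many experiments. None of these results applies to the model of \cite{RBE}, and we know of no uniqueness theorem for it. The general theory of rates for Poisson data \cite{WH} assumes a source condition.

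Here we show that, under assumptions (A1)--(A3) on $p^\dagger$ below, a generic initial distribution in the arteries has the following three properties. It may be smooth and supported in a small ball.
\begin{itemize}
\item The activity on $\Omega\times I$, where $I$ is an arbitrarily short time interval, distinguishes $p^\dagger$ from every admissible parameter with weakly differentiable diffusion coefficients (Theorem \ref{unique}).
\item On the sublevel sets of $\mathcal R$, and for compact sets $F\subset\Omega$ near which $p^\dagger$ is smooth,
\[
\|p-p^\dagger\|_{L^2(F)}\le c\,\|G(p)-G(p^\dagger)\|_{L^2(\Omega\times I)}^{\gamma}
\]
with some $\gamma>0$ (Theorem \ref{stable}).
\item The minimizers \eqref{estimator} converge to $p^\dagger$, and for the x-ray transform the error on $F$ is bounded by a power of the noise level (Theorem \ref{rate}). This holds for the admissible set and the regularization functionals of \cite{RBE}, and also with a total variation penalty on bounded exchange rates.
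\end{itemize}

Since competing parameters are rough, the hidden concentrations cannot be eliminated by differentiating the equations. We count dimensions instead. The time translates of a generic solution realize, at each point, all Taylor polynomials of three free functions up to a fixed degree. If a different system produced the same activity, the two systems together would at small scales leave room for only two free functions. We compare the two counts by means of Gram determinants. This device comes from the theory of harmonic functions of polynomial growth \cite{CM,Li}, and we combine it with a compactness argument in the manner of \cite{AL}.

Section 2 recalls the model and constructs the generic initial distributions. Section 3 contains the dimension count. In Section 4 we derive uniqueness, stability and convergence rates, and Section 5 illustrates the assumptions by examples.

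\section{The Three-Component Model}

Let $\Omega\subset\R^3$ be a bounded connected Lipschitz domain. We number arteries, tissue and veins by $i=1,2,3$ and denote the known decay rate by $\kappa$. The model of \cite{RBE} is
\begin{equation}\label{model}
\partial_tC_i=\nabla\cdot(D_i\nabla C_i+V_iC_i)+(EC)_i,\qquad
E=\begin{pmatrix}-k_1&0&k_3\\ k_1&-k_2&0\\ 0&k_2&-k_3\end{pmatrix}-\kappa\,\mathrm{Id},
\end{equation}
with $C(\cdot,0)=(C^0,0,0)$ and $C^0\in L^2(\Omega)$. The flux $(D_i\nabla C_i+V_iC_i)\cdot n$ equals $j_i$ on a part $\Gamma$ of the boundary and $V_i^{out}C_i$ on the rest. The data $j_i\in L^2(0,T;H^{-1/2}(\Gamma))$ and $V_i^{out}\in L^\infty(\partial\Omega)$ are fixed. We take $V_i^{out}$ independent of time, like the other velocities. The parameter $p=(D,V,k)$ ranges over
\[
\mathcal D=\{p\in L^2(\Omega)^{15}:\ d_{min}\le D_i\le d_{max},\ |V_i|\le v_{max},\ k_i\ge0\},\qquad d_{min}>0,
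\]
and $G(p)=C_1+C_2+C_3$. We fix a nonempty open interval $I\subset(0,T)$.

Quantities belonging to the true parameter $p^\dagger\in\mathcal D$ carry a dagger. We assume throughout:
\begin{itemize}
\item[(A1)] The $D_i^\dagger$ are Lipschitz and pairwise distinct at each point of $\Omega$. The $k_i^\dagger$ are bounded.
\item[(A2)] $p^\dagger$ is of class $C^\infty$ on an open set $\Omega_0\subset\Omega$ with $|\Omega\setminus\Omega_0|=0$.
\item[(A3)] $k_1^\dagger k_2^\dagger>0$ on some ball $\omega$ with $\overline\omega\subset\Omega_0$.
\end{itemize}

\subsection{Weak Solutions and Continuous Dependence}

The inequality
\begin{equation}\label{GN}
\int|k|\varphi^2\le\|k\|_{L^2}\|\varphi\|_{L^4}^2\le c\,\|k\|_{L^2}\|\varphi\|_{L^2}^{1/2}\|\varphi\|_{H^1}^{3/2}
\end{equation}
and the trace inequality show that the bilinear form of \eqref{model} satisfies a G\aa rding inequality on $H^1(\Omega)^3$, uniformly on $L^2$-bounded subsets of $\mathcal D$. Hence (cf.\ \cite{DL}) there is a unique weak solution, and on such subsets it is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. It is nonnegative if $C^0$ and the $j_i$ are \cite[Theorem 2.1]{RBE}.

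We write $e^{tL}$ for the analytic semigroup on $L^2(\Omega)^3$ defined by the form for $p^\dagger$. By interior regularity $C^\dagger$ is smooth in $\Omega_0\times(0,T)$. For $t\in I$ the map $C^0\mapsto C^\dagger(\cdot,t)$ is affine and continuous from $L^2(\Omega)$ to $C^\infty(\Omega_0)^3$.

For a second parameter $p$ we put $z^0=D-D^\dagger$, $z^1=V-V^\dagger$ and $z^2=E-E^\dagger$. The difference $Y=C-C^\dagger$ solves
\begin{equation}\label{diff}
\partial_tY_i=\nabla\cdot(D_i\nabla Y_i+V_iY_i)+(EY)_i+\nabla\cdot(z^0_i\nabla C_i^\dagger+z_i^1C_i^\dagger)+(z^2C^\dagger)_i .
\end{equation}

\begin{lemma}\label{cont}
$G$ is continuous from $\mathcal D$, with the $L^2$ topology, to $L^2(0,T;H^1(\Omega))$.
\end{lemma}
\begin{proof}
Equation \eqref{diff} holds with any element of $\mathcal D$ in place of $p^\dagger$. If $p$ tends to this element, then $z_i^0\nabla C_i^\dagger+z_i^1C_i^\dagger\to0$ in $L^2$ by dominated convergence. Moreover $z^2C^\dagger\to0$ in $L^2(0,T;L^{6/5})\subset L^2(0,T;(H^1)^*)$. The energy estimate gives $Y\to0$.
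\end{proof}

\subsection{Generic Initial Distributions}

Let $m_n=\binom{n+3}{3}$ be the number of multi-indices $\nu$ with $|\nu|\le n$, and let $m_n=0$ for $n<0$. We set
\[
N=72,\qquad m=3m_N,\qquad J_x\varphi=(\partial^\nu\varphi_i(x))_{1\le i\le3,\,|\nu|\le N}\in\R^m .
\]
For a permutation $\pi$ of $\{1,2,3\}$, let $p^\pi\in\mathcal D$ be the parameter whose $i$-th compartment has the coefficients $(D^\dagger_{\pi(i)},V^\dagger_{\pi(i)},k^\dagger_{\pi(i)})$.

\begin{defi}
The initial distribution $C^0$ is \emph{revealing} if
\begin{itemize}
\item[(G1)] for every $x\in\Omega_0$ the vectors $J_xC^\dagger(\cdot,t)$, $t\in I$, span $\R^m$, and
\item[(G2)] $G(p^\pi)\ne G(p^\dagger)$ in $L^2(\Omega\times I)$ for each of the five permutations $\pi\neq\mathrm{id}$.
\end{itemize}
\end{defi}

To show that these conditions hold generically we use the classical unique continuation theorem (cf.\ \cite{Aron} and \cite[Section 17.2]{Hor}). It states that a vector-valued function $z\in H^2_{loc}$ with $|\Delta z|\le c(|z|+|\nabla z|)$ on a connected open set is zero if it vanishes on a nonempty open subset. Our passage from one component to all three is the usual one in controllability by a single force (cf.\ \cite{BCGY}).

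\begin{lemma}\label{infinite}
Let $x\in\Omega_0$ and let $\ell\ne0$ be an $\R^3$-valued distribution supported at $x$. Then the functions $t\mapsto\ell(e^{tL}(g,0,0))$, $g\in C_c^\infty(\omega)$, form an infinite-dimensional space of functions on $I$.
\end{lemma}
\begin{proof}
Put $X=C_c^\infty(\omega)^3$, so that $LX\subset X$, and $f_{\ell,g}(t)=\ell(e^{tL}g)$ for $g\in X$. The domain of $L^n$ embeds into $H^{2n}_{loc}(\Omega_0)^3$. Hence $f_{\ell,g}$ is smooth and exponentially bounded on $[0,\infty)$, it is analytic on $(0,\infty)$, and
\[
f_{\ell,g}'=f_{\ell,Lg}=f_{\ell\circ L,g}.
\]
The distribution $\ell\circ L$ is again supported at $x$. Its order exceeds that of $\ell$ by exactly two, since the top order symbol of the $i$-th component is multiplied by $D_i^\dagger(x)|\xi|^2$.

We first show that no $\ell\neq0$ supported at $x$ satisfies $f_{\ell,g}=0$ for all $g\in X$. Otherwise take such an $\ell$ of minimal order. For large $\lambda$ the form defines an isomorphism $\lambda-L:H^1\to(H^1)^*$, and $z(\varphi)=\ell((\lambda-L)^{-1}\varphi)$ is a distribution on $\Omega$. The Laplace transform of $f_{\ell,g}=0$ gives $z=0$ in $\omega$.

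Let $B$ be a small ball around $x$. By interior regularity, $|\ell((\lambda-L)^{-1}\varphi)|\le c_B\|\varphi\|_{(H^1)^*}$ for all $\varphi\in(H^1)^*$ vanishing in $B$. On these $\varphi$ the functional is therefore represented by an $H^1$ function, which agrees with $z$ outside $\overline B$. Choosing $\varphi=(\lambda-L)\psi$ with $\psi\in C_c^\infty(\Omega\setminus\overline B)^3$ and shrinking $B$, we obtain
\[
\nabla\cdot(D_i^\dagger\nabla z_i)-V_i^\dagger\cdot\nabla z_i+((E^\dagger)^Tz)_i=\lambda z_i\quad\text{weakly in }\Omega\setminus\{x\}.
\]
By (A1) we have $z\in H^2_{loc}$ and $|\Delta z|\le c(|z|+|\nabla z|)$ on this connected set. Thus $z$ is supported at $x$. Since $z\circ(\lambda-L)=\ell$, it is nonzero and of lower order than $\ell$. For $g\in X$ we have $\lambda f_{z,g}-f'_{z,g}=f_{\ell,g}=0$ and $f_{z,g}(0)=z(g)=0$. So $f_{z,g}=0$, which contradicts minimality.

Now let $X_1=C_c^\infty(\omega)\times\{0\}\times\{0\}$. We have $L(g,0,0)=(*,k_1^\dagger g,0)$ and $L^2(g,0,0)=(*,*,k_1^\dagger k_2^\dagger g)$, so (A3) gives $X=X_1+LX_1+L^2X_1$. If the assertion failed, then by analyticity $\{f_{\ell,g}:g\in X\}$ would have finite dimension. This space is invariant under $d/dt$, so it would be annihilated by $q(d/dt)$ for a nonzero polynomial $q$. Then $\ell\circ q(L)\ne0$ contradicts the first part of the proof.
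\end{proof}

The next step is a dimension count of Whitney type. Such counts, and random inputs, are used in hybrid imaging to obtain nonvanishing Jacobians from several experiments (cf.\ \cite{AC,Alb}). Here the different times of one experiment take their place.

\begin{prop}\label{generic}
The revealing distributions form a $G_\delta$ subset of $L^2(\Omega)$. Let $g_0,g_1,\dots\in L^2(\Omega)$ be such that the closed span of $(g_l)_{l\ge1}$ contains $L^2(\omega)$. Let $\xi_l$ be independent real random variables with densities, such that
\[
C^0=g_0+\sum_{l\ge1}\xi_lg_l
\]
converges in $L^2(\Omega)$ almost surely. Then $C^0$ is revealing almost surely.

In particular, the revealing distributions are residual among the nonnegative functions in $L^2(\Omega)$, and among the nonnegative smooth functions supported in $\overline\omega$.
\end{prop}
\begin{proof}
Condition (G2) is open, and so is (G1) restricted to a compact subset of $\Omega_0$. This gives the first claim.

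Condition (G1) fails exactly if there are $x\in\Omega_0$ and $\ell\in\mathbb S^{m-1}$ with $\ell\cdot J_xC^\dagger(\cdot,t)=0$ on $I$. Fix a pair $(x,\ell)$. By Lemma \ref{infinite} there are $t_1,\dots,t_{m+3}\in I$ for which the functionals $g\mapsto\ell\cdot J_xe^{t_jL}(g,0,0)$ are linearly independent on $L^2(\omega)$. They are continuous on $L^2(\Omega)$, so they are independent on the span of $g_1,\dots,g_n$ for some $n$. This persists for $(x,\ell)$ in a neighbourhood $\mathcal U$ of the fixed pair. For given $\xi_l$, $l>n$, the equations
\[
\ell\cdot J_xC^\dagger(\cdot,t_j)=0,\qquad 1\le j\le m+3,
\]
thus define a smooth submanifold of $\mathcal U\times\R^n$ of dimension $(m+2)+n-(m+3)=n-1$. Its projection to the variables $(\xi_1,\dots,\xi_n)$ is a null set. Countably many sets $\mathcal U$ cover $\Omega_0\times\mathbb S^{m-1}$, so (G1) holds almost surely by Fubini's theorem.

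For (G2), note that $G(p^\pi)-G(p^\dagger)\in L^2(\Omega\times I)$ is a continuous affine function of $C^0$. Suppose its linear part vanishes on $C_c^\infty(\omega)$. By analyticity the two semigroups then give the same activity for all $t\ge0$ and all initial values $(g,0,0)$ with $g\in C_c^\infty(\omega)$. Write $A_i\varphi=\nabla\cdot(D_i^\dagger\nabla\varphi+V_i^\dagger\varphi)$. For $p^\dagger$, the first two derivatives at $t=0$ of $e^{\kappa t}$ times the activity are
\[
A_1g\qquad\text{and}\qquad A_1(A_1-k_1^\dagger)g+A_2(k_1^\dagger g).
\]
We compare these with the corresponding expressions for $p^\pi$. By (A1) the first gives $\pi(1)=1$. By (A1) and (A3) the second then gives $\pi(2)=2$. So for $\pi\ne\mathrm{id}$ the linear part is nonzero on some $g_l$. Given the other variables, at most one value of $\xi_l$ makes the affine function vanish.

For the last claim, take nonnegative $g_l\in C_c^\infty(\omega)$, $l\ge1$, and $\xi_l$ uniform on $(0,\epsilon_l)$ with sufficiently small $\epsilon_l$. Then every $g_0$ becomes revealing after an arbitrarily small smooth nonnegative perturbation supported in $\overline\omega$.
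\end{proof}

\section{Comparison of Two Systems at Small Scales}

From now on $C^0$ is revealing. In this section we fix a compact set $F\subset\Omega_0$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants independent of $x\in F$ and of the scale $\rho$.

For a linear map $U$ from $\R^m$ to a Hilbert space let $\vol U=(\det U^*U)^{1/2}$. We use three standard facts. For a bounded operator $R$ we have $\vol(RU)\le\|R\|^m\vol U$. For an $m\times m$ matrix $H$ we have $\vol(UH)=|\det H|\vol U$. For every orthonormal basis $(v_l)$, Hadamard's inequality gives $\vol U\le\prod_l\|Uv_l\|$.

\subsection{A Lower Bound for Volumes}

By (G1) and compactness we can assign to each $x\in F$ times $t_1,\dots,t_m$, taken from a fixed finite subset of $I$, such that the matrix with columns $J_xC^\dagger(\cdot,t_l)$ has a uniformly bounded inverse. Let $B_1$ be the unit ball and $Q=B_1\times(-1,1)$. For a function $Y$ on $\Omega\times I$ and small $\rho>0$ we define a linear map $Y_{x,\rho}$ from $\R^m$ to functions on $Q$ by
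\[
(Y_{x,\rho}v)(y,\tau)=\sum_{l=1}^mv_l\,Y(x+\rho y,\,t_l+\rho^2\tau).
\]
If $Y$ solves a linear system with time-independent coefficients, then all functions $Y_{x,\rho}v$ solve one and the same rescaled system. Norms of functions on $Q$ are those of $L^2(Q)$. We set
\[
S=3\sum_{|\nu|\le N}|\nu|=\sum_{n=0}^N(m-3m_n).
\]

\begin{lemma}\label{lower}
For $x\in F$ and small $\rho$ we have $\|C^\dagger_{x,\rho}v\|\gtrsim\rho^N|v|$ and $\vol C^\dagger_{x,\rho}\gtrsim\rho^S$.
\end{lemma}
\begin{proof}
The function $\Phi=C^\dagger_{x,\rho}v$ solves \eqref{model} with the coefficients $D^\dagger$, $\rho V^\dagger$, $\rho^2E^\dagger$, evaluated at $x+\rho y$. These are bounded in $C^\infty(\overline{B_1})$, so interior estimates give $|J_0\Phi(\cdot,0)|\lesssim\|\Phi\|$. The matrix of $v\mapsto J_0\Phi(\cdot,0)$ is the product of $\diag(\rho^{|\nu|})$ and the matrix with columns $J_xC^\dagger(\cdot,t_l)$. Both claims follow.
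\end{proof}

\subsection{An Upper Bound for Volumes}

We shall describe a competing parameter by a function $\Psi:Q\to\R^3$, coupled to the rescaled true solution $\Phi$ through
\begin{equation}\label{comp}
\partial_\tau\Psi_i=\nabla\cdot\Big(a_i\nabla\Psi_i+\sum_lb_{il}\Psi_l\Big)+\sum_lh_{il}\Psi_l
+\nabla\cdot(\chi_i^0\nabla\Phi_i+\chi_i^1\Phi_i)+\sum_l\chi^2_{il}\Phi_l .
\end{equation}
The coefficients $q=(a,b,h,\chi^0,\chi^1,\chi^2)$ depend only on $y$ and belong to $L^2(B_1)$. The $b_{il}$ and $\chi_i^1$ are vectors. We always require $d_{min}\le a_i\le d_{max}$ and $|b_{il}|\le2v_{max}$.

\begin{defi}
A \emph{frozen system} is a triple $(d,\bar q,w)$, where $d\in[d_{min},d_{max}]^3$, $\bar q$ is a set of constant coefficients, and $w\in\R^6$ is a row vector. Its solutions are the functions $W=(\Phi,\Psi)$ on $Q$ which satisfy $\partial_\tau\Phi_i=d_i\Delta\Phi_i$, equation \eqref{comp} with coefficients $\bar q$, and the constraint $wW=0$.

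We write the six differential equations as $\partial_\tau W=P(\nabla)W$. The frozen system is \emph{separating} if the rows $wP(\xi)^j$, $0\le j\le3$, are linearly independent for some $\xi\in\R^3$.
\end{defi}

This is a Kalman rank condition, and we verify it by the following criterion:
\begin{equation}\label{poles}
\begin{gathered}
\text{the system is separating if, for some $\xi$, the least common denominator}\\
\text{of the entries of $w(\lambda-P(\xi))^{-1}$ has degree at least four in $\lambda$.}
\end{gathered}
\end{equation}
Indeed, if $w\,g(P(\xi))=0$ for a nonzero polynomial $g$ of degree at most three, then $g(\lambda)w(\lambda-P(\xi))^{-1}$ is a polynomial in $\lambda$.

For the rest of this section $\mathcal M$ is a compact set of separating systems, and $(T_\theta W)(y,\tau)=W(\theta y,\theta^2\tau)$.

\begin{lemma}\label{exact}
There is a constant $c_{\mathcal M}$ with the following property. Let $U:\R^m\to L^2(Q)^6$ be linear with $\|U\|\le1$, and let its range consist of solutions of one system in $\mathcal M$. Then
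\[
\vol(T_\theta U)\le c_{\mathcal M}\,\theta^{S+2m+2}\qquad(0<\theta\le1/2).
\]
\end{lemma}
\begin{proof}
We apply interior estimates first to $\Phi$ and then to $\Psi$. They show that a solution $W$ is smooth, and they bound each derivative on compact subsets of $Q$ by a multiple of $\|W\|$, uniformly over $\mathcal M$.

Differentiation of the constraint gives
\[
\partial_y^\nu\,wP(\nabla)^jW(0,0)=0\qquad(0\le j\le3,\ |\nu|\le n-2j).
\]
These are linear conditions on the $6m_n$ spatial derivatives of $W$ of order at most $n$ at the origin. They are independent, because the four rows $wP(\xi)^j$ are independent over the polynomials in $\xi$. Let $X_n$ be the space of those $v\in\R^m$ for which all these derivatives of $Uv$ vanish. Then
\[
\dim X_n\ge m-6m_n+(m_n+m_{n-2}+m_{n-4}+m_{n-6}).
\]
We have $\sum_{n=0}^Nm_n=\frac{N+4}4m_N=19m_N$ and $\sum_{n=0}^N(m_n-m_{n-j})\le jm_N$. Therefore
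\begin{equation}\label{count}
\sum_{n=0}^N\dim X_n\ge S+\sum_{n=0}^N(m_{n-2}+m_{n-4}+m_{n-6}-2m_n)\ge S+7m_N\ge S+2m+2 .
\end{equation}

If $v\in X_n$, the equation $\partial_\tau W=P(\nabla)W$ shows that $\partial_y^\nu\partial_\tau^j(Uv)(0,0)=0$ for $|\nu|+2j\le n$. Taylor's formula gives $\|T_\theta Uv\|\lesssim\theta^{n+1}|v|$. For arbitrary $v$ we have $\|T_\theta Uv\|\lesssim|v|$. Choose an orthonormal basis of $\R^m$ adapted to $X_0\supset\dots\supset X_N$. Each basis vector gains one factor $\theta$ for every $X_n$ that contains it. Hadamard's inequality and \eqref{count} finish the proof.
\end{proof}

\begin{defi}
Let $x\in F$. A linear map $W=(C^\dagger_{x,\rho},\Psi):\R^m\to L^2(-1,1;H^1(B_1))^6$ is \emph{$\eta$-close} to $(d,\bar q,w)$ if $d=D^\dagger(x)$, $\rho\le\eta$, and
\begin{itemize}
\item[(i)] all $Wv$ solve \eqref{comp} weakly, with coefficients $q$ independent of $v$ and $\|q-\bar q\|_{L^2(B_1)}\le\eta$;
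\item[(ii)] $\|wWv\|\le\eta\|Wv\|$ for all $v$.
\end{itemize}
\end{defi}

\begin{lemma}\label{approx}
There are $\theta,\eta\in(0,1/2]$, depending on $F$ and $\mathcal M$, such that
\[
\vol(T_\theta W)\le\theta^{S+2m+1}\vol W
\]
whenever $W$ is $\eta$-close to a system in $\mathcal M$.
\end{lemma}
\begin{proof}
Fix $\theta$ with $c_{\mathcal M}\theta<1$. Suppose the inequality fails for maps $W^j$ with $\eta_j\to0$. By Lemma \ref{lower} these maps are injective. After composing them with invertible matrices we obtain isometries $U^j:\R^m\to L^2(Q)^6$ with the same ranges and with $\vol(T_\theta U^j)>\theta^{S+2m+1}$. Along a subsequence the frozen systems converge to some $(d,\bar q,w)\in\mathcal M$, the coefficients $q^j$ converge to $\bar q$ in $L^2(B_1)$, and $U^jv\rightharpoonup Uv$ for all $v$. Here $\|U\|\le1$.

Write $U^jv=(\Phi^j,\Psi^j)$. By interior estimates $\Phi^j$ converges in $C^\infty_{loc}(Q)$, and its limit solves $\partial_\tau\Phi_i=d_i\Delta\Phi_i$. Test \eqref{comp} with $\psi^2\Psi^j_i$, where $\psi\in C_c^\infty(Q)$. The expressions $\chi^0\nabla\Phi^j$, $\chi^1\Phi^j$ and $\chi^2\Phi^j$ are bounded in $L^2$ on the support of $\psi$. The coefficient $b$ is bounded, and the term containing $h$ is absorbed by \eqref{GN}. Hence $\nabla\Psi^j$ is bounded in $L^2_{loc}(Q)$. By the equation, $\partial_\tau\Psi^j$ is locally bounded in $L^2(H^{-1})$. The Aubin--Lions lemma shows that $\Psi^j$ converges strongly in $L^2_{loc}(Q)$.

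Each product in \eqref{comp} now has one strongly and one weakly convergent factor in $L^2_{loc}$, so we can pass to the limit. Together with (ii), this shows that $Uv$ solves the frozen system $(d,\bar q,w)$. Moreover $T_\theta U^jv\to T_\theta Uv$ in $L^2(Q)$. Thus $\vol(T_\theta U)\ge\theta^{S+2m+1}$, which contradicts Lemma \ref{exact}.
\end{proof}

We take $\eta$ so small that Lemma \ref{lower} applies for $\rho\le\eta$. The two bounds then limit the range of scales on which closeness can hold.

\begin{prop}\label{scales}
Let $x\in F$, $Y\in L^2(I;H^1(\Omega))^3$, $\mu_1,\mu_2,\mu_3\in[-2,2]$, and
\begin{equation}\label{family}
W_\rho=\big(C^\dagger_{x,\rho},\ \diag(\rho^{\mu_1},\rho^{\mu_2},\rho^{\mu_3})\,Y_{x,\rho}\big).
\end{equation}
Let $\rho_0\le\eta$ and $\rho_j=\theta^j\rho_0$. If $W_{\rho_j}$ is $\eta$-close to a system in $\mathcal M$ for $0\le j<n$, then
\[
\rho_n\gtrsim\rho_0^{S+1}/\vol W_{\rho_0},
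\]
with a constant independent of $Y$ and $n$. In particular, $W_\rho$ cannot be $\eta$-close to systems in $\mathcal M$ for all small $\rho$.
\end{prop}
\begin{proof}
The map $W_{\theta\rho}$ is $T_\theta W_\rho$ followed by a diagonal matrix of norm at most $\theta^{-2}$. By Lemma \ref{approx}, $\vol W_{\rho_{j+1}}\le\theta^{S+1}\vol W_{\rho_j}$ for $j<n$. Lemma \ref{lower} then gives
\[
\rho_n^S\lesssim\vol C^\dagger_{x,\rho_n}\le\vol W_{\rho_n}\le(\rho_n/\rho_0)^{S+1}\vol W_{\rho_0}.\qedhere
\]
\end{proof}

\section{The Inverse Problem and Convergence of its Regularization}

We first treat the identification of $p^\dagger$ from the activity. The scanner and the noise are added in Section \ref{secreg}.

\subsection{Uniqueness}

Let $Y$ solve \eqref{diff}, and let $\sigma>0$ and $\mu\in\{0,1,2\}$. Then
\begin{equation}\label{Wdiff}
W_\rho=(C^\dagger_{x,\rho},\ \sigma^{-1}\rho^{-\mu}Y_{x,\rho})
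\end{equation}
is of the form \eqref{family}. It solves \eqref{comp} with the coefficients
\begin{equation}\label{coeff}
a=D,\qquad b=\rho\diag(V_i),\qquad h=\rho^2E,\qquad \chi^{\mu'}=\sigma^{-1}\rho^{\mu'-\mu}z^{\mu'}\quad(\mu'=0,1,2),
\end{equation}
all evaluated at $x+\rho y$. The next lemma lists the frozen systems that arise in this way.

\begin{lemma}\label{types}
Let $d_1,d_2,d_3$ be distinct, $w=(0,0,0,1,1,1)$, $b=0$, $h=0$, and $\chi^{\mu'}=0$ for $\mu'\ne\mu$. The frozen system is separating in each of the following cases:
\begin{itemize}
\item $\mu=0$, $\chi^0\ne0$ and $|a-d|\le\frac13\min_{i\ne l}|d_i-d_l|$;
\item $\mu=1$, $\chi^1\neq0$ and $a=d$;
\item $\mu=2$, $\chi^2$ has a nonzero diagonal entry, and $a=d$.
\end{itemize}
\end{lemma}
\begin{proof}
For $|\xi|=1$ the last three entries of $w(\lambda-P(\xi))^{-1}$ are $(\lambda-a_i)^{-1}$. The first three are
\[
\frac1{\lambda-d_l}\Big(\frac{\chi_l^0+\chi_l^1\cdot\xi}{\lambda-a_l}+\sum_i\frac{\chi^2_{il}}{\lambda-a_i}\Big),\qquad l=1,2,3 .
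\]
In each case there are $l$ and $\xi$ for which the reduced denominator of this expression is divisible by $(\lambda-d_l)(\lambda-a_l)$. The two poles $a_i$, $i\ne l$, differ from each other and from $d_l$ and $a_l$. So \eqref{poles} applies.
\end{proof}

\begin{thm}\label{unique}
Assume (A1)--(A3) and let $C^0$ be revealing. Let $p\in\mathcal D$ with $D_1,D_2,D_3\in W^{1,1}_{loc}(\Omega)$. If $G(p)=G(p^\dagger)$ on $\Omega\times I$, then $p=p^\dagger$ almost everywhere.

The assumption $D_i\in W^{1,1}_{loc}(\Omega)$ can be dropped if the $D_i$ are almost everywhere in the same strict order as the $D_i^\dagger$.
\end{thm}
\begin{proof}
Throughout the proof, $x\in\Omega_0$ is a Lebesgue point of $p$ in the $L^2$ sense. By (A2) almost every point of $\Omega$ is of this kind. We put $d=D^\dagger(x)$ and take $|\xi|=1$. We use Proposition \ref{scales} in the following form: there is no family \eqref{family} with $wW_\rho=0$ whose coefficients converge in $L^2(B_1)$, as $\rho\to0$, to those of a separating system $(d,\bar q,w)$.

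\emph{Step 1: the values of the diffusion coefficients.} Take $Y=C$, $\mu_i=0$ and $w=(-1,-1,-1,1,1,1)$. The coefficient $a$ converges to $D(x)$ and all others converge to zero. The entries of $w(\lambda-P(\xi))^{-1}$ are $-(\lambda-d_i)^{-1}$ and $(\lambda-D_i(x))^{-1}$. By \eqref{poles} there cannot be four different poles. Hence
\begin{equation}\label{values}
D_i(x)\in\{D_1^\dagger(x),D_2^\dagger(x),D_3^\dagger(x)\}\quad\text{for $i=1,2,3$ and almost every $x$.}
\end{equation}
This argument uses neither the initial and boundary conditions nor the form of $E$. It applies to every solution of a system \eqref{model}, with an arbitrary matrix $E\in L^2$, whose components add up to $G(p^\dagger)$ on $\Omega\times I$.

On a small ball the ranges of the $D_l^\dagger$ lie in three disjoint compact intervals. Let $\phi$ be a smooth function equal to $l$ near the $l$-th interval. If $D_i\in W^{1,1}_{loc}$, then $\nabla\phi(D_i)=\phi'(D_i)\nabla D_i=0$ on this ball. Since $\Omega$ is connected, there is a map $\pi$ of $\{1,2,3\}$ into itself with $D_i=D^\dagger_{\pi(i)}$ almost everywhere. Under the alternative assumption on the order, \eqref{values} gives this directly with $\pi=\mathrm{id}$.

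\emph{Step 2: $\pi$ is a permutation.} Suppose it is not. The equations \eqref{model} keep their form under cyclic renumbering. So any pair of indices with the same image can be named $1,2$, and then $D_1=D_2$. The function $Y=(C_1+C_2,C_2,C_3)$ satisfies $Y_1+Y_3=G(p^\dagger)$ and
\begin{align*}
\partial_tY_1&=\nabla\cdot\big(D_1\nabla Y_1+V_1Y_1+(V_2-V_1)Y_2\big)-\kappa Y_1-k_2Y_2+k_3Y_3,\\
\partial_tY_2&=\nabla\cdot(D_1\nabla Y_2+V_2Y_2)+k_1Y_1-(\kappa+k_1+k_2)Y_2,\\
\partial_tY_3&=\nabla\cdot(D_3\nabla Y_3+V_3Y_3)+k_2Y_2-(\kappa+k_3)Y_3 .
\end{align*}
We use \eqref{family} with exponents $(0,\mu,0)$, $\mu\in\{1,2\}$, and $w=(-1,-1,-1,1,0,1)$. Then
\[
b_{12}=\rho^{1-\mu}(V_2-V_1),\qquad h_{32}=-h_{12}=\rho^{2-\mu}k_2 .
\]
The other entries of $b$ and $h$ tend to zero, and $\chi^0,\chi^1,\chi^2$ vanish. The first three entries of $w(\lambda-P(\xi))^{-1}$ have the three distinct poles $d_i$. A double pole in the fifth entry therefore gives a contradiction. There are three cases.

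(a) Some pair of indices with the same image has different velocities on a set of positive measure. We name this pair $1,2$, choose $x$ with $V_1(x)\ne V_2(x)$, and take $\mu=1$. The fifth entry is
\[
\frac{(V_2(x)-V_1(x))\cdot\xi}{(\lambda-D_1(x))^2},
\]
which has a double pole for suitable $\xi$.

(b) Case (a) does not occur, $\pi(3)\ne\pi(1)$, and $k_2$ is not almost everywhere zero. Then $V_1=V_2$. We choose $x$ with $k_2(x)\ne0$ and take $\mu=2$. The fifth entry is
\[
\frac{k_2(x)\,(D_3(x)-D_1(x))}{(\lambda-D_1(x))^2(\lambda-D_3(x))},
\]
which again has a double pole.

(c) In the remaining case, either $V_1=V_2$ and $k_2=0$, or all three compartments have the same diffusion coefficient and velocity. Accordingly $(Y_1,0,Y_3)$ or $(Y_1+Y_3,0,0)$ solves a system as in Step 1 whose second equation is decoupled from the others. The second component is zero, so we may give it any constant diffusion coefficient in $[d_{min},d_{max}]$. A constant which differs from all $D_l^\dagger$ on some ball contradicts \eqref{values}.

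\emph{Step 3: velocities and rates.} Renumber the compartments of the competing system so that $D=D^\dagger$. This may reverse the direction of exchange, but the diagonal entries of $E$ are still $-\kappa-k_i$. Equation \eqref{diff} holds in $\Omega\times I$ with $z^0=0$ and $Y_1+Y_2+Y_3=0$.

Take \eqref{Wdiff} with $\sigma=1$ and $\mu=1$. If $z^1(x)\ne0$, the coefficients \eqref{coeff} converge to a system of the second type in Lemma \ref{types}. Hence $z^1=0$ almost everywhere. Now take $\mu=2$. By the third type, the diagonal of $z^2$ vanishes almost everywhere, which means $k=k^\dagger$.

In the original numbering we have shown that $p=p^\pi$. By (G2), $\pi$ is the identity.
\end{proof}

\subsection{H\"older Stability}

Fix $s\in(0,1)$ and $r\in(1,\infty)$. The sets
\[
\mathcal K_M=\{p\in\mathcal D:\ \|p\|_{H^s(\Omega)}+\|D\|_{W^{1,r}(\Omega)}\le M\}
\]
are compact in $L^2(\Omega)^{15}$. For $s<1/2$ they allow jumps in the rates and the velocities.

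\begin{thm}\label{stable}
Assume (A1)--(A3) and let $C^0$ be revealing. There is $\gamma>0$, depending only on $s$ and $r$, with the following property. For every $M$ and every compact $F\subset\Omega_0$ there is $c$ such that
\[
\|p-p^\dagger\|_{L^2(F)}\le c\,\|G(p)-G(p^\dagger)\|_{L^2(\Omega\times I)}^\gamma\qquad\text{for all }p\in\mathcal K_M .
\]
\end{thm}
\begin{proof}
All constants and smallness conditions below are uniform in $p\in\mathcal K_M$. Let $\varepsilon=\|G(p)-G(p^\dagger)\|_{L^2(\Omega\times I)}$. By compactness, Lemma \ref{cont} and Theorem \ref{unique},
\begin{equation}\label{qual}
\|p-p^\dagger\|_{L^2(\Omega)}\to0\quad\text{uniformly as }\varepsilon\to0 .
\end{equation}
Since $\mathcal K_M$ is bounded, it suffices to consider small $\varepsilon>0$.

We show successively for $\mu=0,1,2$ that $\|z^\mu\|_{L^2(F)}\lesssim\varepsilon^{\gamma_\mu}$ for every compact $F\subset\Omega_0$. In each step we may assume that $F$ is a closed ball. Let $F'\subset\Omega_0$ be a larger concentric closed ball, and define $A$, $A'$ and $\zeta$ by
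\[
A=1+m+\tfrac2s(S+1+5m),\qquad A'=(N+5)A+2,\qquad
\zeta^{A'}=\varepsilon+\sum_{\mu'<\mu}\|z^{\mu'}\|_{L^2(F')}.
\]
By the previous steps, $\zeta$ is small when $\varepsilon$ is. Let $c_0=\frac13\min_F\min_{i\neq l}|D_i^\dagger-D_l^\dagger|$ and
\[
Z=\{x\in F:\zeta\le|z^0(x)|\le c_0\}\ \text{ if }\mu=0,\qquad Z=\{x\in F:\zeta\le|z^\mu(x)|\}\ \text{ if }\mu\ge1 .
\]

\emph{Step 1: $|Z|\lesssim\zeta^2$.} For $x\in Z$ consider \eqref{Wdiff} with $Y=C-C^\dagger$ and $\sigma=|z^\mu(x)|$. We compare it with the frozen system of Lemma \ref{types} given by $d=D^\dagger(x)$ and $\chi^\mu=z^\mu(x)/\sigma$, where $a=D(x)$ if $\mu=0$ and $a=d$ otherwise. For $\mu=2$, note that $z^2(x)$ lies in a fixed three-dimensional space of matrices which are determined by their diagonals. Since $|\chi^\mu|=1$, all these systems lie in a compact set $\mathcal M$ of separating systems which does not depend on $p$. Let $\theta$ and $\eta$ be as in Lemma \ref{approx}.

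Put $\rho_0=\zeta^{2/s}$ and $\rho_j=\theta^j\rho_0$, and let $n$ be the first index with $\rho_n\le\zeta^A$. Rescaling increases $L^2$ norms by at most a multiple of $\rho^{-5/2}$, and $\mu\le2$. With Lemma \ref{lower} we get
\[
\|W_\rho\|\lesssim\zeta^{-1}\rho^{-5},\qquad
\|wW_\rho v\|\lesssim\zeta^{-1}\rho^{-5}\varepsilon|v|\lesssim\zeta^{-1}\rho^{-N-5}\varepsilon\,\|W_\rho v\| .
\]
For $\rho>\zeta^A$ we have $\zeta^{-1}\rho^{-N-5}\varepsilon\le\zeta$. So condition (ii) of $\eta$-closeness holds at all scales $\rho_j$, $j<n$. If (i) also held at all of them, Proposition \ref{scales} would give
\[
\zeta^A\ge\rho_n\gtrsim\zeta^m\rho_0^{S+1+5m}=\zeta^{A-1},
\]
which is false for small $\zeta$. Let $\Theta_\rho(x)$ be the $L^2(B_1)$ distance between the coefficients \eqref{coeff} and the frozen ones. We have shown that for each $x\in Z$ there is $j<n$ with $\Theta_{\rho_j}(x)>\eta$.

On the other hand, for small $\rho$,
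\begin{equation}\label{Theta}
\int_Z\Theta_\rho(x)^2\,dx\lesssim\zeta^{-2}\big(\rho^{2s}+\rho^{-4}\zeta^{2A'}\big).
\end{equation}
To see this we use $\sigma\ge\zeta$ and integrate first in $x$ and then in $y$.
\begin{itemize}
\item The coefficients $b$, $h$ and $\chi^{\mu'}$ with $\mu'>\mu$ carry a positive power of $\rho$. They contribute $O(\zeta^{-2}\rho^2)$.
\item The $H^s$ bound on $p$ and the smoothness of $p^\dagger$ on $F'$ give $\|z^\mu(\cdot+\rho y)-z^\mu\|_{L^2(F)}\lesssim\rho^s$. So $\chi^\mu$ contributes $O(\zeta^{-2}\rho^{2s})$.
\item The $\chi^{\mu'}$ with $\mu'<\mu$ contribute $O(\zeta^{-2}\rho^{-4}\zeta^{2A'})$, by the definition of $\zeta$.
\item The coefficient $a$ contributes $O(\rho^{2s})$ if $\mu=0$. If $\mu\ge1$ it contributes $O(\zeta^{2A'}+\rho^2)$, since $D(x+\rho y)-D^\dagger(x)=z^0(x+\rho y)+O(\rho)$.
\end{itemize}
We sum \eqref{Theta} over $\rho=\rho_j$, $j<n$. Both sums are geometric, and we obtain
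\[
\eta^2|Z|\lesssim\zeta^{-2}\big(\rho_0^{2s}+\zeta^{2A'-4A}\big)\lesssim\zeta^2 .
\]

\emph{Step 2: conclusion for $\mu=0$.} It remains to bound the measure of $Z'=\{x\in F:|z^0(x)|>c_0\}$. We may assume $\zeta\le c_0/2$. The function $\phi=\min\{(|z^0|-\zeta)_+,c_0/2\}$ equals $c_0/2$ on $Z'$, and its gradient vanishes almost everywhere in $F\setminus Z$. The function itself vanishes on $F\setminus(Z\cup Z')$. By Step 1 and \eqref{qual}, this set has measure at least $|F|/2$. The Poincar\'e and H\"older inequalities give
\[
|Z'|\lesssim\|\phi\|_{L^1(F)}\lesssim\|\nabla z^0\|_{L^1(Z)}\lesssim|Z|^{1-1/r}\lesssim\zeta^{2-2/r}.
\]
As $z^0$ is bounded, $\|z^0\|_{L^2(F)}\lesssim\zeta^{1-1/r}$. So we can take $\gamma_0=(1-1/r)/A'$.

\emph{Step 3: conclusion for $\mu=1,2$.} By the Sobolev embedding, $z^\mu$ is bounded in $L^{6/(3-2s)}(F)$. Hence
\[
\|z^\mu\|_{L^2(F)}\lesssim\zeta+|Z|^{s/3}\lesssim\zeta^{2s/3}.
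\]
Since $\zeta^{A'}\lesssim\varepsilon^{\gamma_{\mu-1}}$, we can take $\gamma_\mu=2s\gamma_{\mu-1}/(3A')$. The theorem follows with $\gamma=\gamma_2$.
\end{proof}

\subsection{Convergence of the Variational Regularization}\label{secreg}

We now take $I=(0,T)$ and nonnegative $C^0$ and $j_i$. Let $\Sigma$ have finite measure, and let $K:L^2(\Omega)\to L^2(\Sigma)$ be bounded, linear and positivity preserving. Up to a term independent of $p$, the functional in \eqref{estimator} is
\[
\mathcal J(p)=\KL(f,KG(p))+\alpha\mathcal R(p),\qquad \KL(f,g)=\int_0^T\!\!\int_\Sigma\Big(g-f+f\log\frac fg\Big)dy\,dt .
\]
We say that data $f\ge0$ have noise level $\delta$ if $\KL(f,KG(p^\dagger))\le\delta^2$. On the penalty we assume:
\begin{itemize}
\item[(R)] $\mathcal R:\mathcal D\to[0,\infty]$ is lower semicontinuous in $L^2$, each sublevel set lies in some $\mathcal K_M$, and $\mathcal R(p^\dagger)<\infty$.
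\end{itemize}
The functionals of \cite{RBE} are weakly lower semicontinuous on $W^{1,r}(\Omega)^{15}$ for some $r>6/5$, and their sublevel sets are bounded in that space. It embeds into $H^s$ for small $s>0$, so they satisfy the first two requirements.

For rates we need a quantitative form of the injectivity of $K$. We ask that for some $\beta\in(0,1]$
\begin{equation}\label{K}
\|v\|_{L^2(\Omega)}\le c\,\|Kv\|_{L^1(\Sigma)}^\beta\|v\|_{H^1(\Omega)}^{1-\beta}\qquad(v\in H^1(\Omega)).
\end{equation}
The x-ray transform, on the lines meeting a ball that contains $\Omega$, satisfies \eqref{K} with $\beta=2/15$. Indeed, extend $v$ by zero. Then $\|v\|_{H^{-1/2}(\R^3)}\lesssim\|Kv\|_{L^2}$ by the Fourier slice theorem (cf.\ \cite{Nat}), while $\|v\|_{H^{1/4}(\R^3)}+\|Kv\|_{L^6}\lesssim\|v\|_{H^1(\Omega)}$. It remains to combine
\[
\|v\|_{L^2}\le\|v\|_{H^{-1/2}}^{1/3}\|v\|_{H^{1/4}}^{2/3}\qquad\text{and}\qquad\|Kv\|_{L^2}\le\|Kv\|_{L^1}^{2/5}\|Kv\|_{L^6}^{3/5}.
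\]

The parameter choice $\alpha=\delta^2$ below is the one proposed in \cite{CY} for conditionally stable problems.

\begin{thm}\label{rate}
Assume (A1)--(A3) and (R), and let $C^0\geq0$ be revealing. For every $\alpha>0$ and all data of noise level $\delta$, the functional $\mathcal J$ has a minimizer $\hat p$ in $\mathcal D$. For any choice of such data and minimizers the following holds.
\begin{itemize}
\item[(a)] If $K$ is injective, $\alpha\to0$ and $\delta^2/\alpha$ stays bounded, then $\hat p\to p^\dagger$ in $L^2(\Omega)^{15}$.
\item[(b)] If $K$ satisfies \eqref{K} and $\alpha=\delta^2$, then for every compact $F\subset\Omega_0$
\[
\|\hat p-p^\dagger\|_{L^2(F)}\le c_F\,\delta^{\beta\gamma},
\]
where $\gamma$ is the exponent of Theorem \ref{stable} and $c_F$ is independent of $\delta$, $f$ and $\hat p$.
\end{itemize}
\end{thm}
\begin{proof}
Since $\mathcal J(p^\dagger)<\infty$, there is a minimizing sequence in some compact set $\mathcal K_M$. By Lemma \ref{cont} and Fatou's lemma, $\mathcal J$ is lower semicontinuous. So a minimizer exists, as in \cite{RBE}.

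From $\mathcal J(\hat p)\le\mathcal J(p^\dagger)$ we get
\[
\mathcal R(\hat p)\le\delta^2/\alpha+\mathcal R(p^\dagger),\qquad\KL(f,KG(\hat p))\le\delta^2+\alpha\mathcal R(p^\dagger).
\]
In both cases all minimizers therefore lie in one set $\mathcal K_M$. Put $g=KG(\hat p)$ and $g^\dagger=KG(p^\dagger)$. We apply the inequality $(\sqrt a-\sqrt b)^2\le b-a+a\log(a/b)$ to the pairs $(f,g)$ and $(f,g^\dagger)$ and obtain
\[
\|\sqrt g-\sqrt{g^\dagger}\|^2_{L^2((0,T)\times\Sigma)}\lesssim\delta^2+\alpha .
\]
The sum $\sqrt g+\sqrt{g^\dagger}$ is bounded in $L^\infty(0,T;L^2(\Sigma))$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{resid}
\|g-g^\dagger\|_{L^2(0,T;L^1(\Sigma))}\lesssim(\delta^2+\alpha)^{1/2}.
\end{equation}

In case (a), every accumulation point $p\in\mathcal K_M$ of the minimizers satisfies $KG(p)=KG(p^\dagger)$. So $p=p^\dagger$ by the injectivity of $K$ and Theorem \ref{unique}, and compactness gives the convergence.

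In case (b) we apply \eqref{K} at almost every time. H\"older's inequality, the bound in $L^2(0,T;H^1)$ and \eqref{resid} give $\|G(\hat p)-G(p^\dagger)\|_{L^2(\Omega\times I)}\lesssim\delta^\beta$. Theorem \ref{stable} completes the proof.
\end{proof}

\section{Examples}

\subsection{Example 1: A Perfusion Defect with a Sharp Boundary}

Let the $D_i^\dagger$ be distinct constants and let the $V_i^\dagger$ be smooth on $\overline\Omega$. Let the rates be positive constants, except that $k_1^\dagger=k_2^\dagger=0$ in a Lipschitz subdomain $\Omega_1$ with $\overline{\Omega_1}\subset\Omega$. Then (A1)--(A3) hold with $\Omega_0=\Omega\setminus\partial\Omega_1$. Fix $k_{max}\ge\max_i\|k_i^\dagger\|_\infty$ and let
\[
\mathcal R(p)=\|D\|_{H^1}^2+\|V\|_{H^1}^2+\sum_iTV(k_i)
\]
if all $k_i\le k_{max}$, and $\mathcal R(p)=\infty$ otherwise. Bounded sets of $BV\cap L^\infty$ are bounded in $H^s$ for $s<1/2$, so (R) holds. Thus a generic smooth bolus in a small ball outside $\overline{\Omega_1}$ determines all parameters. This includes the tissue and venous parameters inside the defect, where no exchange feeds these compartments.

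\subsection{Example 2: Failure of Uniqueness}

Some condition of each of the following three kinds is necessary.

\emph{Exchange.} If $k_2^\dagger=0$ and $j_3=0$, then $C_3^\dagger=0$ for every $C^0$, and the venous parameters do not affect the data. The same happens if $k_1^\dagger=0$ and $j_2=j_3=0$.

\emph{Different transport in the compartments.} If $D_i^\dagger$, $V_i^\dagger$ and $V_i^{out}$ do not depend on $i$, then the activity solves a scalar problem in which the rates do not appear.

\emph{Genericity.} Let $\Omega$ be a ball centred at the origin, $\Gamma=\partial\Omega$ and $j_i=0$. Take distinct constant $D_i^\dagger$, positive constant $k_i^\dagger$ and $V_i^\dagger=0$, so that (A1)--(A3) hold. For radial $C^0$ the solution is radial. It does not change if $V_1^\dagger$ is replaced by a small multiple of $(-x_2,x_1,0)$.

\section{Conclusion}

We have shown that under (A1)--(A3) one generic dynamic scan determines all parameters of the flow model of \cite{RBE}. The variational estimator proposed there converges to the true parameter, locally at an algebraic rate. The set of revealing initial distributions depends on $p^\dagger$, but a random distribution as in Proposition \ref{generic} can be chosen without knowing it.

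Several questions remain open. Our exponent $\gamma$ is extremely small. It shows that the dependence on the data is of H\"older type, but it has no numerical significance, and the optimal exponent is unknown. The rate is proved only away from $\partial\Omega$ and from the singular set of $p^\dagger$. We do not cover experiments driven by the arterial inflow alone, or true parameters with two equal diffusion coefficients such as the test data of \cite{RBE}.

\end{document}
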